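# A short proof of convergence of the semismooth Newton method for the two membranes problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the semismooth Newton method for the regularized contact problem between two membranes converges in $H^1\times H^1\times L^2$, for every fixed regularization parameter and every initial guess. The error of each iterate after the first is bounded by the integral of one fixed function over the set where the computed multiplier is negative. These sets are disjoint, so the squared errors are summable, and no limit has to be constructed or identified. The same estimate yields an explicit superlinear rate. The identity behind it also gives the classical convergence of the regularized solutions to the solution of the contact problem. We assume a bounded Lipschitz plane domain, square integrable loads and multiplier shift, and nonnegative boundary data in $H^{1/2}$.

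**Keywords:** Unilateral contact; Elastic membranes; Variational inequality; Semismooth Newton method; Global convergence

## 1 Introduction

Two loaded elastic membranes that cannot cross each other form a basic model of unilateral contact [1, 2]. The unknowns are two displacements and a contact pressure, linked by a complementarity condition. Zhang, Yan and Ran [3] regularize this condition with a parameter $\gamma$ and apply a semismooth Newton method (SSNM). Their main result is that, for fixed $\gamma$, the iterates converge in function space to the regularized solution [3, Theorem 4.2]. They also show that the regularized solutions converge to the contact solution as $\gamma\to\infty$ [3, Theorem 3.1]. We prove both statements without using any result of [3].

The method and its analysis go back to the work of Ito and Kunisch on obstacle problems [4]; see also [5]. Related monotone convergence arguments are known for Newton methods applied to penalized problems [6] and for policy iteration [7, 8]. The simplest earlier proofs known to us all begin by showing that the iterates are monotone. They then bound the iterates, construct a limit, pass to the limit in the nonlinear relation, identify the limit by uniqueness, and recover convergence in norm.

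We keep the monotonicity step, which is taken from [4], and replace all the remaining steps by one application of the Cauchy–Schwarz inequality. The reason this works is that, after the first step, the multiplier can be negative at a given point in at most one iteration. For discrete obstacle problems, the corresponding count of switches is a familiar proof of finite termination [8, 9]. Our estimate (4.3) is an integral form of that count, and we have not found it in the literature. A related global rate in terms of the violation of dual feasibility was recently obtained in [10] for the unregularized active set method. For the limit $\gamma\to\infty$ we use the classical inequality of the augmented Lagrangian method (cf. [11]) and claim no new idea.

Section 2 states the problem and the energy relations. Section 3 treats the regularization, and Sect. 4 proves the convergence of SSNM. Section 5, which is not needed for the main result, derives a superlinear rate.

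## 2 Problem setting and basic relations

Let $\Omega\subset\mathbb R^2$ be a bounded domain with Lipschitz boundary $\Gamma$. The data are constants $\mu_1,\mu_2>0$, loads $f_1,f_2\in L^2(\Omega)$, and a nonnegative $g\in H^{1/2}(\Gamma)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set
$$
a(u,v):=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad H^1_g(\Omega):=\{v\in H^1(\Omega);\ v=g\text{ on }\Gamma\}.
$$
Pointwise relations hold almost everywhere, and $v^\pm:=\max(0,\pm v)$. We use the standard facts that $v\in H^1(\Omega)$ implies $v^\pm\in H^1(\Omega)$ and $a(v,v^\pm)=\pm\|\nabla v^\pm\|^2$, and that taking traces commutes with $v\mapsto v^\pm$.

A *state* is a triple $z=(u_1,u_2,\lambda)\in H^1_g(\Omega)\times H^1_0(\Omega)\times L^2(\Omega)$ such that
$$
\mu_1a(u_1,v)=\langle f_1+\lambda,v\rangle,\qquad \mu_2a(u_2,v)=\langle f_2-\lambda,v\rangle,\qquad\forall v\in H^1_0(\Omega).\tag{2.1}
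$$
By the Lax–Milgram lemma, each $\lambda\in L^2(\Omega)$ determines exactly one state. We write $u:=(u_1,u_2)$ and denote the gap by $w:=u_1-u_2$. Any index attached to $z$ is passed on to all quantities derived from it.

The contact problem is to find a state $z^*$ with
$$
\lambda^*\ge0,\qquad w^*\ge0,\qquad\lambda^*w^*=0.\tag{2.2}
$$
This is problem (2.6) of [3], since (2.2) says exactly that $\lambda^*\ge0$ and $\langle\chi-\lambda^*,w^*\rangle\ge0$ for all nonnegative $\chi\in L^2(\Omega)$.

Put $\kappa:=\mu_1^{-1}+\mu_2^{-1}$, and let $z,z'$ be two states. Subtracting their equations (2.1) gives
$$
a(w-w',v)=\kappa\langle\lambda-\lambda',v\rangle,\qquad\forall v\in H^1_0(\Omega).\tag{2.3}
$$
Testing the two subtracted equations with $u_1-u_1'$ and $u_2-u_2'$, respectively, and adding gives
$$
\|u-u'\|_a^2:=\sum_{i=1}^2\mu_i\|\nabla(u_i-u_i')\|^2=\langle\lambda-\lambda',w-w'\rangle.\tag{2.4}
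$$
By Poincaré's inequality, $\|\cdot\|_a$ is equivalent to the usual norm on $H^1_0(\Omega)\times H^1_0(\Omega)$.

## 3 Regularized reformulation

Let $\bar\lambda\in L^2(\Omega)$ and $\gamma>0$. To each state we attach the functions
$$
y:=\bar\lambda-\gamma w,\qquad s:=\lambda-y.
$$
Since $s-s'=(\lambda-\lambda')+\gamma(w-w')$, relation (2.4) yields the identity on which both convergence proofs rest:
$$
E(z,z'):=\|\lambda-\lambda'\|^2+\gamma\|u-u'\|_a^2=\langle\lambda-\lambda',s-s'\rangle.\tag{3.1}
$$

The regularized problem, (3.5) in [3], is to find a state $z_\gamma$ with $\lambda_\gamma=y_\gamma^+$. In this case $s_\gamma=y_\gamma^-$, so
$$
\lambda_\gamma\ge0,\qquad s_\gamma\ge0,\qquad\lambda_\gamma s_\gamma=0.\tag{3.2}
$$
The problem has a unique solution, because it is the Euler equation of the continuous, strictly convex and coercive functional
$$
\sum_{i=1}^2\Big(\frac{\mu_i}2a(u_i,u_i)-\langle f_i,u_i\rangle\Big)+\frac1{2\gamma}\big\|(\bar\lambda-\gamma w)^+\big\|^2\tag{3.3}
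$$
on $H^1_g(\Omega)\times H^1_0(\Omega)$.

The solvability of (2.2) is presupposed in [3, Theorem 3.1]. We include the standard argument for completeness. It plays no role in Sect. 4.

**Proposition 3.1** *The contact problem (2.2) has a unique solution $z^*$.*

*Proof* Take $\bar\lambda=0$, so that $\lambda_\gamma=\gamma w_\gamma^-$. This function lies in $H^1_0(\Omega)$ because $g\ge0$. With $f:=f_1/\mu_1-f_2/\mu_2$, equations (2.1) give
$$
\langle f+\kappa\lambda_\gamma,\lambda_\gamma\rangle=a(w_\gamma,\lambda_\gamma)\le0,
$$
so $\|\lambda_\gamma\|\le\|f\|/\kappa$. Along a sequence $\gamma\to\infty$, the $\lambda_\gamma$ therefore converge weakly in $L^2(\Omega)$ to some $\lambda^*\ge0$. Let $z^*$ be the state of $\lambda^*$. By (2.3) and Rellich's theorem, $w_\gamma\to w^*$ in $L^2(\Omega)$. Now $w_\gamma^-=\lambda_\gamma/\gamma\to0$ gives $w^*\ge0$, and $\langle\lambda_\gamma,w_\gamma\rangle\le0$ gives $\langle\lambda^*,w^*\rangle\le0$. This proves (2.2).

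For two solutions the right-hand side of (2.4) is nonpositive. Their displacements thus coincide, and by (2.1) so do their multipliers. □

The next theorem contains [3, Theorem 3.1], where the multipliers are asserted to converge only weakly in $H^{-1}(\Omega)$.

**Theorem 3.1** *Let $\bar\lambda\in L^2(\Omega)$. Then $z_\gamma\to z^*$ strongly in $H^1(\Omega)\times H^1(\Omega)\times L^2(\Omega)$ as $\gamma\to\infty$, and $\|u_\gamma-u^*\|_a\le\gamma^{-1/2}\|\bar\lambda-\lambda^*\|$ for every $\gamma>0$.*

*Proof* Write $E:=E(z_\gamma,z^*)$. By (2.2) and (3.2),
$$
\langle\lambda_\gamma-\lambda^*,s_\gamma-\gamma w^*\rangle=-\gamma\langle\lambda_\gamma,w^*\rangle-\langle\lambda^*,s_\gamma\rangle\le0.
$$
As $s^*=\gamma w^*-(\bar\lambda-\lambda^*)$, identity (3.1) gives $E\le\langle\lambda_\gamma-\lambda^*,\bar\lambda-\lambda^*\rangle$. For any $v\in H^1_0(\Omega)$, the first equation of (2.1) turns this into
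$$
E\le\langle\lambda_\gamma-\lambda^*,\bar\lambda-\lambda^*-v\rangle+\mu_1a(u_{1\gamma}-u_1^*,v).
$$
By the Cauchy–Schwarz inequality,
$$
E^{1/2}\le\|\bar\lambda-\lambda^*-v\|+(\mu_1/\gamma)^{1/2}\|\nabla v\|.
$$
The choice $v=0$ gives the stated bound. Since $H^1_0(\Omega)$ is dense in $L^2(\Omega)$, we also get $E\to0$ as $\gamma\to\infty$. □

## 4 Semismooth Newton method

We now fix $\gamma>0$ and $\bar\lambda\in L^2(\Omega)$. In our notation, Algorithm 1 of [3] reads as follows.

**Algorithm 1** (SSNM)

1. Take any $u^{(0)}\in H^1_g(\Omega)\times H^1_0(\Omega)$. Put $y^{(0)}:=\bar\lambda-\gamma(u_1^{(0)}-u_2^{(0)})$ and $k:=1$.
2. Let $\chi_k$ be the characteristic function of the active set $\mathcal A_k:=\{y^{(k-1)}>0\}$.
3. Find the state $z^{(k)}$ with
$$
\lambda^{(k)}=\chi_k\,y^{(k)}.\tag{4.1}
$$
4. Increase $k$ by one and return to step 2.

Step 3 has a unique solution: it is the Euler equation of (3.3) with $(\bar\lambda-\gamma w)^+$ replaced by $\chi_k(\bar\lambda-\gamma w)$. If $\mathcal A_{k+1}=\mathcal A_k$, then $\lambda^{(k)}=(y^{(k)})^+$, so $z^{(k)}=z_\gamma$ and the sequence is constant from then on.

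We need one property of the iterates, the monotonicity known from [4] and [3, Proposition 4.3].

**Proposition 4.1** *For $k\ge1$ we have $y^{(k+1)}\le y^{(k)}$.*

*Proof* Let $d:=y^{(k+1)}-y^{(k)}=-\gamma(w^{(k+1)}-w^{(k)})\in H^1_0(\Omega)$. By (4.1), $\lambda^{(k)}\le(y^{(k)})^+=\chi_{k+1}y^{(k)}$, and hence $\lambda^{(k+1)}-\lambda^{(k)}\ge\chi_{k+1}d$. Then (2.3) gives
$$
\|\nabla d^+\|^2=a(d,d^+)=-\gamma\kappa\langle\lambda^{(k+1)}-\lambda^{(k)},d^+\rangle\le0,
$$
so $d^+=0$. □

We can now prove the main result, which contains [3, Theorem 4.2].

**Theorem 4.1** *For every $\gamma>0$, every $\bar\lambda\in L^2(\Omega)$ and every initial guess, the iterates of Algorithm 1 satisfy*
$$
\sum_{k=2}^\infty\Big(\|\lambda^{(k)}-\lambda_\gamma\|^2+\gamma\|u^{(k)}-u_\gamma\|_a^2\Big)\le\|s_\gamma\|^2.\tag{4.2}
$$
*In particular, $(u_1^{(k)},u_2^{(k)},\lambda^{(k)})\to(u_{1\gamma},u_{2\gamma},\lambda_\gamma)$ strongly in $H^1(\Omega)\times H^1(\Omega)\times L^2(\Omega)$.*

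*Proof* For $k\ge2$, let
$$
\mathcal N_k:=\{\lambda^{(k)}<0\}=\{y^{(k)}<0<y^{(k-1)}\}.
$$
A nonincreasing sequence passes from positive to negative at most once. By Proposition 4.1, the sets $\mathcal N_k$ are therefore pairwise disjoint up to null sets.

On $\mathcal A_k$ we have $s^{(k)}=0$. Outside $\mathcal A_k$ we have $\lambda^{(k)}=0$ and $s^{(k)}=-y^{(k)}\ge-y^{(k-1)}\ge0$. Thus $s^{(k)}\ge0$ and $\lambda^{(k)}s^{(k)}=0$. With $E_k:=E(z^{(k)},z_\gamma)$, relations (3.1) and (3.2) now give
$$
\begin{aligned}
E_k&=-\langle\lambda_\gamma,s^{(k)}\rangle-\langle\lambda^{(k)},s_\gamma\rangle
\le-\int_{\mathcal N_k}\lambda^{(k)}s_\gamma\,dx\\
&=\int_{\mathcal N_k}(\lambda_\gamma-\lambda^{(k)})\,s_\gamma\,dx
\le E_k^{1/2}\,\|s_\gamma\|_{L^2(\mathcal N_k)}.
\end{aligned}
$$
Hence
$$
E_k\le\int_{\mathcal N_k}s_\gamma^2\,dx.\tag{4.3}
$$
Summing over the disjoint sets $\mathcal N_k$ proves (4.2). □

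*Remark 4.1* The proof in [3] relies on the assertion that $0\le\lambda^{(k+1)}\le\lambda^{(k)}$ for $k\ge1$ [3, Proposition 4.5]. This fails in general, and we have not used it.

For an example, let $\Omega$ be the unit disc, and take $\mu_1=\mu_2=1$, $g=1$, $f_1=-8$, $f_2=0$, $\bar\lambda=0$ and $u^{(0)}=(1,0)$. Then $\lambda^{(1)}=0$, $w^{(1)}=2|x|^2-1$ and $\mathcal A_2=\{|x|^2<1/2\}$. The function $h:=w^{(2)}-w^{(1)}\in H^1_0(\Omega)$ solves $-\Delta h=2\lambda^{(2)}$ and is continuous in $\Omega$. It is not identically zero, since otherwise $\lambda^{(2)}$ would both vanish and equal $-\gamma w^{(1)}>0$ on $\mathcal A_2$. If $\lambda^{(2)}\ge0$, the strong maximum principle gives $h>0$ in $\Omega$. Then $\lambda^{(2)}=-\gamma w^{(2)}<0$ just inside $\partial\mathcal A_2$, a contradiction.

## 5 Rate of convergence

Superlinear convergence is usually derived from the Newton differentiability of the max-function between different Lebesgue spaces [4, 5]. The same gain of integrability, inserted in (4.3), gives an explicit bound that holds from the first iterate on. Let $C$ be a constant such that $\|v\|_{L^4(\Omega)}\le C\|\nabla v\|$ for all $v\in H^1_0(\Omega)$.

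**Corollary 5.1** *In the setting of Theorem 4.1, the errors $E_k=E(z^{(k)},z_\gamma)$ satisfy*
$$
E_k\le\gamma\kappa C^2|\mathcal N_k|^{1/2}E_{k-1}\quad(k\ge2),\qquad
E_{n+1}\le\Big(\frac{\gamma^2\kappa^2C^4|\Omega|}{n}\Big)^{n/2}E_1\quad(n\ge1).
$$
*Since $|\mathcal N_k|\to0$, the convergence is superlinear for each fixed $\gamma$.*

*Proof* On $\mathcal N_k$ we have $y^{(k-1)}>0$, so
$$
s_\gamma=y_\gamma^-\le|y^{(k-1)}-y_\gamma|=\gamma|w^{(k-1)}-w_\gamma|.
$$
By (2.3) and (2.4), $\|\nabla(w^{(k-1)}-w_\gamma)\|^2=\kappa\|u^{(k-1)}-u_\gamma\|_a^2\le\kappa E_{k-1}/\gamma$. Therefore (4.3) and Hölder's inequality give
$$
E_k\le\gamma^2|\mathcal N_k|^{1/2}\|w^{(k-1)}-w_\gamma\|_{L^4(\Omega)}^2\le\gamma\kappa C^2|\mathcal N_k|^{1/2}E_{k-1}.
$$
Disjointness implies $\sum_{k\ge2}|\mathcal N_k|\le|\Omega|$. Hence $|\mathcal N_k|\to0$, and the inequality of arithmetic and geometric means gives $\prod_{k=2}^{n+1}|\mathcal N_k|\le(|\Omega|/n)^n$. Iterating the first bound now yields the second. □
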